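\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{The Price of Curvature: Optimal Entropy Bounds\\ for Lipschitz Networks on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sarkar proposed generalization bounds for Lipschitz networks on a compact Riemannian manifold in terms of its covering numbers $N(r)$ and a curvature penalty $\psi=\sqrt{\kappa}/L$. We determine how far bounds of this kind can be improved. When the sectional curvature is nonnegative, the worst-case Rademacher complexity of the $L$-Lipschitz functions bounded by $B$ equals
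\[
L\Big(\frac1n\int_0^{B/L} r\,\min\{N(r),n\}\,dr\Big)^{1/2}
\]
up to absolute constants. This holds for every sample size $n$ and in every dimension, with no assumption on volume or injectivity radius. When the curvature is at least $-\kappa$, the same expression multiplied by $\sqrt{\log(e+B\psi)}$ is an upper bound. Closed hyperbolic manifolds with the covering numbers of a flat torus show that this factor is sharp. Finally, we construct metrics of nonnegative Ricci curvature on a fixed sphere for which the formula fails by an unbounded factor. Volume comparison alone therefore cannot give the optimal bound.
\end{abstract}

\section{Introduction}

Generalization bounds for Lipschitz networks on a manifold are usually obtained in two moves. One estimates the covering numbers of the manifold, and then inserts them into an entropy integral. Sarkar~\cite{sarkar} follows this route, using volume comparison for the first move. That paper argues that positive curvature regularizes, while curvature $-\kappa$ costs a penalty $\psi=\sqrt\kappa/L$.

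On this route curvature matters only through the covering numbers. But covering numbers alone do not determine the complexity: the classical upper and lower bounds differ by as much as $\log n$. The gap occurs whenever the manifold looks two-dimensional over a long range of scales. This can happen in any dimension, because some directions may be thin. We therefore ask: \emph{\textbf{once the covering numbers are known, what does curvature add?}}

Our contributions are:
\begin{itemize}
\item Matching upper and lower bounds for all compact manifolds of nonnegative sectional curvature, with constants that do not depend even on the dimension.
\item An upper bound with penalty $\sqrt{\log(e+B\psi)}$ under curvature at least $-\kappa$, and closed hyperbolic manifolds of every dimension $d\ge2$ that attain it.
\item Examples showing that Ricci curvature cannot replace sectional curvature.
\end{itemize}

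\section{Related Work}

Covering number bounds for Lipschitz classes go back to Dudley~\cite{dudley}. They were developed for learning in~\cite{vlb,gkk} and for the dual problem of Wasserstein convergence in~\cite{wb}. The upper bounds add the contributions of all scales, whereas packing lower bounds retain one scale. Kloeckner~\cite{kloeckner} showed that the full sum is needed for a Cantor set with a snowflaked metric. Boedihardjo~\cite{boedihardjo} characterized the expected Wasserstein error on general metric spaces up to logarithmic factors.

For the square, Ajtai, Koml\'os and Tusn\'ady~\cite{akt} found the rate $\sqrt{\log n/n}$, which lies strictly between the two classical bounds. Talagrand extended the upper bound to all distributions on the square, and Bobkov and Ledoux~\cite{bl} gave the Fourier proof that we use. Ambrosio, Stra and Trevisan~\cite{ast} treat a fixed closed surface as $n\to\infty$. Recent bounds on manifolds appear in~\cite{junne}. We know of no earlier two-sided estimate that is uniform over the manifold, its dimension and the sample size.

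Our geometric tools are the strainers of Burago, Gromov and Perelman~\cite{bgp}; Lemmas~\ref{lem:open} and~\ref{lem:flat} adapt their arguments. Related results on packing under a lower curvature bound, with constants depending on dimension, are due to Perelman~\cite{perelman} and Li and Naber~\cite{ln}. The decomposition of the covering tree is in the spirit of the corona constructions of David and Semmes. Our hyperbolic example combines the mechanism of Kloeckner's example with a theorem of Lubotzky~\cite{lubotzky}. Our Ricci example adapts the warped products of Pan and Wei~\cite{pw}.

\medskip
\noindent\textbf{Summary:} Earlier estimates either lose logarithmic factors or concern a fixed space. We remove the loss uniformly under a lower sectional curvature bound, at all scales below the curvature radius. We also show that the loss is real above that radius.

\section{Methodology}

\subsection{Problem Setup}

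Throughout:
\begin{itemize}
\item $\M$ is a closed connected Riemannian manifold of any dimension $d\ge1$, with distance $d(\cdot,\cdot)$ and closed balls $B(x,r)$.
\item $N(r)$ is the least number of balls of radius $r$ covering $\M$, and $N_n(r)=\min\{N(r),n\}$.
\item $\F$ is the class of all $L$-Lipschitz functions $\M\to[-B,B]$, and $R=B/L$.
\item The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless a subscript is shown.
\end{itemize}
With independent uniform signs $\varepsilon_i$, put
\[
\Rad_n(\F)=\sup_{x_1,\dots,x_n\in\M}\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\varepsilon_if(x_i),
\qquad
I_n(t)=L\Big(\frac1n\int_0^t rN_n(r)\,dr\Big)^{1/2}.
\]
The bounds of~\cite{sarkar} are stated for arbitrary subclasses of $\F$ and arbitrary distributions, so $\Rad_n(\F)$ is the quantity they must control. On any finite sample, each $f\in\F$ agrees with a network of distance units $\min_j\{c_j+Ld(x,p_j)\}$ clipped to $[-B,B]$. Our lower bounds therefore hold for these networks too.

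\subsection{Curvature-Dependent Structure of Coverings}

A set is \emph{$t$-separated} if its points are at mutual distances at least $t$. Let $r_k=8^{-k}$, and let $Z_0\subset Z_1\subset\cdots$ be maximal $r_k$-separated sets. A \emph{node} of level $k$ is a pair $Q=(z_Q,k)$ with $z_Q\in Z_k$. It has radius $r_Q=r_k$ and \emph{area} $r_Q^2$. Its parent is a node of level $k-1$ with nearest centre. The total area of level $k$ is $A_k=r_k^2|Z_k|$.

\begin{theorem}[Covering Tree Decomposition]\label{thm:tree}
There are absolute constants $\theta,\eta\in(0,1)$ with the following property. If $\sec\ge-\theta^2$, the nodes can be labelled \emph{singular}, \emph{planar} or \emph{deep}, with the labels occurring in this order along each descending path (some may be absent). Call a planar node without a planar parent a \emph{top}. Then:
\begin{enumerate}
\item[(i)] The singular nodes and tops of level $k$ have total area at most $C2^{-\eta k}A_0$.
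\item[(ii)] The deep nodes of level $k$ have total area at most $C2^{-\eta(l-k)}A_l$ for every $l\ge k$.
\item[(iii)] Each top $T$ has a $\sqrt2$-Lipschitz map $\phi_T:\M\to\mathbb R^2$ that is $C$-bi-Lipschitz on the centres of the planar nodes at or below $T$. The image of $B(z_T,r_T/10)$ contains an open disc of radius $r_T/20$.
\item[(iv)] The tops of level at most $k$ have total area at most $CA_k$.
\end{enumerate}
\end{theorem}

Thus area can stay roughly constant over many scales only inside planar charts.

\subsection{Optimal Bounds on Rademacher Complexity}

\begin{theorem}[Two-Sided Rademacher Bound]\label{thm:main}
Suppose $\sec\ge-\kappa$ with $\kappa\ge0$, and let $\rho=\min\{R,\kappa^{-1/2}\}$. For every $n\ge1$,
\[
c\,I_n(\rho)\ \le\ \Rad_n(\F)\ \le\ C\Big(I_n(\rho)+\frac{L}{\sqrt n}\int_\rho^R\sqrt{N_n(r)}\,dr\Big).
\]
\end{theorem}

\begin{corollary}[Curvature Penalty]\label{cor:pen}
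Let $\psi=\sqrt\kappa/L$. If $B\psi\le1$, and in particular if $\sec\ge0$, then $\Rad_n(\F)\asymp I_n(R)$. In general,
\[
\Rad_n(\F)\le C\sqrt{\log(e+B\psi)}\;I_n(R).
\]
\end{corollary}

\begin{corollary}[Generalization Gap]\label{cor:gap}
Let $\Delta_n$ be the expected supremum over $\F$ of the risk minus the empirical risk. For every distribution and every $1$-Lipschitz loss, $\Delta_n\le C\sqrt{\log(e+B\psi)}\,I_n(R)$. For some distribution and some such loss, $\Delta_n\ge\frac12\Rad_n(\F)\ge cI_n(\rho)$.
\end{corollary}

\subsection{Discussion}

The dyadic scale $r$ contributes $Lr\sqrt{N_n(r)/n}$. Theorem~\ref{thm:main} says that these contributions add in squares below the curvature radius $\kappa^{-1/2}$. Above it they may add linearly, as the next section shows. In this sense nonnegative curvature does regularize.

The relevant parameter is the lower curvature bound, whereas the penalty in~\cite{sarkar} is written with the upper one. We use none of the estimates of that paper; the display following its Theorem~3.2 inserts the logarithm of a covering number where the covering number itself is required. All proofs are in the Appendix.

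\section{Examples}

\subsection{Hyperbolic Manifolds}

\begin{theorem}[The Penalty Is Sharp]\label{thm:hyp}
Let $d\ge2$, $m\ge1$ and $b_1,\dots,b_m\in\{3,\dots,8\}$. Put $P_k=b_1\cdots b_k$, $n=P_m$, $L=1$ and $B=2^m$. There is a closed $d$-manifold of constant curvature $-1$ and injectivity radius at least $c_d$ such that
\[
N(2^{m-k})\asymp_d P_k\quad(0\le k\le m),\qquad N(r)\asymp_d nr^{-d}\quad(r\le1),
\]
and
\[
\Rad_n(\F)\asymp_d\frac1{\sqrt n}\int_1^R\sqrt{N_n(r)}\,dr .
\]
\end{theorem}

\textbf{Observation.} Take every $b_k=4$. The manifold then has, up to constants and at all scales, the covering numbers of the flat torus $(\mathbb R/2^m\mathbb Z)^2\times(\mathbb R/\mathbb Z)^{d-2}$. Both have $I_n(R)\asymp_d\sqrt m$. The complexity is of order $\sqrt m$ for the torus and of order $m$ for the hyperbolic manifold. Since $B\psi=2^m$, the factor in Corollary~\ref{cor:pen} cannot be reduced.

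\subsection{Nonnegative Ricci Curvature}

\begin{theorem}[Ricci Curvature Is Not Enough]\label{thm:ric}
There is a dimension $d$ such that, for all large $n$, the sphere $S^d$ carries a smooth metric with $\mathrm{Ric}\ge0$ for which, with $L=1$ and $B=\sqrt n$,
\[
\Rad_n(\F)\ge c\log\log n,\qquad I_n(R)\le C\sqrt{\log\log n}.
\]
\end{theorem}

\textbf{Observation.} These metrics satisfy the same Bishop--Gromov inequality as metrics with $\sec\ge0$. No argument using only that inequality can prove Theorem~\ref{thm:main}.

\section{Future Work}

\begin{itemize}
\item \textbf{The Ricci Penalty:} We do not know whether $\sqrt{\log\log n}$ is the largest possible loss under $\mathrm{Ric}\ge0$ in a fixed dimension.
\item \textbf{Explicit Constants:} Lemma~\ref{lem:sing} is proved by compactness, so our absolute constants are not explicit.
\item \textbf{Smaller Classes:} Our lower bounds use networks whose width grows with $n$. Architectures with further constraints may admit smaller bounds.
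\end{itemize}

\section{Conclusion}

Under nonnegative sectional curvature, covering numbers determine the complexity of the Lipschitz class through a quadratic entropy integral. Curvature $-\kappa$ can increase this value by a factor of order $\sqrt{\log(e+B\sqrt\kappa/L)}$, and by no more.

\appendix
\section*{Appendix: Proofs of Theoretical Results}

We use freely that a Lipschitz function on a subset extends to the whole space with the same Lipschitz constant and supremum norm.

\subsection*{Geometric Lemmas}

Here $\sec\ge-\theta^2$. We choose three absolute constants: first a small $\delta$, then a large integer $K_0$ and a small $\theta\le\delta$.

Let $y,y'\in B(x,D)$ with $\theta D\le1$. Let $y_t,y'_t$ lie at fraction $t$ along minimal geodesics from $x$ to $y,y'$. Toponogov's theorem and the inequality $\sinh(t\theta D)/\sinh(\theta D)\ge t/2$ give
\begin{equation}\label{eq:contract}
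d(y_t,y'_t)\ge\tfrac t2\,d(y,y').
\end{equation}

Call $B(z,r)$ \emph{thick} if it contains $2^{13}K^2$ points that are $r/K$-separated, for some integer $1\le K\le K_0$.

\begin{lemma}\label{lem:thick}
There is $\eta_1=\eta_1(K_0)>0$ such that the following holds. If $B(z,r)$ is thick, $y\in B(z,2r)$ and $t\le s\le r\le1$, then $B(y,s)$ contains at least $c(s/t)^{2+\eta_1}$ points that are $t$-separated.
\end{lemma}

\begin{proof}
Let $x\in B(z,3r)$ and $s\le r$. Contract the given points towards $x$ with ratio $s/(8r)$. By \eqref{eq:contract} we obtain $2(64K)^2$ points of $B(x,s/2)$ that are $s/(16K)$-separated. The balls of radius $s'=s/(64K)$ around them lie in $B(x,s)$ and are at mutual distances at least $2s'$.

Start from $B(y,s)\subset B(z,3r)$ and repeat inside each new ball. After $j$ rounds we have $2^j(64K)^{2j}$ points that are $s(64K)^{-j}$-separated. Take the largest $j$ for which this separation is at least $t$, and set $\eta_1=\log2/\log(64K_0)$.
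\end{proof}

A \emph{$(k,\gamma)$-frame} on a set $U$ consists of points $a_i,b_i\notin U$, $1\le i\le k$, with the following property. At each $y\in U$, all initial unit vectors $u_i,v_i$ of minimal geodesics to $a_i,b_i$ satisfy
\[
|u_i+v_i|\le\gamma,\qquad|\ip{u_i}{u_j}|\le\gamma\quad(i\ne j).
\]
Its \emph{chart} is the $\sqrt k$-Lipschitz map $\phi=(d(a_i,\cdot))_{i\le k}$.

\begin{lemma}\label{lem:open}
Suppose $B(p,s)$ has a $(k,\gamma)$-frame with $k\le3$ and $\gamma\le1/100$. Then $\phi(B(p,s))$ contains the open ball of radius $s/2$ around $\phi(p)$. Consequently, for every $t>0$, $B(p,s)$ contains at least $c(s/t)^k$ points that are $t$-separated.
\end{lemma}

\begin{proof}
Given $|w-\phi(p)|<s/2$, let $y$ minimize $|\phi(y)-w|+d(y,p)/2$ on $B(p,s)$. Then $d(y,p)<s$. Suppose $\phi(y)\ne w$, and put $e=(\phi(y)-w)/|\phi(y)-w|$ and $\xi=\sum e_iu_i$. Then $|\xi|^2\le1+2\gamma$.

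Any two minimal directions from $y$ to $a_i$ differ by at most $2\gamma$. By the first variation formula, the one-sided derivative of $d(a_i,\cdot)$ along $\xi$ is therefore within $4\gamma$ of $-e_i$. So $|\phi-w|$ decreases at rate at least $1-4\sqrt3\gamma>|\xi|/2$, contradicting minimality. For the last assertion, take preimages of a $\sqrt k\,t$-separated subset of the Euclidean ball.
\end{proof}

Call $B(z,r)$ \emph{flat} if $B(z,10r)$ has a $(2,\delta)$-frame whose four points are at distance at least $r/\delta$ from $B(z,10r)$.

\begin{lemma}\label{lem:flat}
For small enough $\delta$ and large enough $K_0$, the following holds. Let $B(z,r)$ be flat with chart $\phi$ and $r\le1$. Let $y,y'\in B(z,2r)$ and $0<s\le d(y,y')$. If $B(y,s)$ is not thick, then $|\phi(y)-\phi(y')|\ge\delta\,d(y,y')$.
\end{lemma}

\begin{proof}
\emph{Step 1: Linearization.} Consider a minimal geodesic between $q,q'\in B(z,5r)$, with length $t$ and initial direction $\xi$. It stays in $B(z,10r)$. There, Hessian comparison bounds the second derivatives of $d(a_i,\cdot)$ and $d(b_i,\cdot)$ from above by $\delta/r+\theta$, in the barrier sense. Hence
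\[
d(a_i,q')-d(a_i,q)\le-t\ip{u_i}\xi+C\delta t,
\]
and likewise for $b_i,v_i$. The sum $d(a_i,\cdot)+d(b_i,\cdot)$ changes by at most $\delta t$ along the geodesic, by the frame condition. The upper bound for $b_i$ thus gives a lower bound for $a_i$, and
\begin{equation}\label{eq:lin}
d(a_i,q')-d(a_i,q)=-t\ip{u_i}\xi+O(\delta t).
\end{equation}

\emph{Step 2: A Third Direction.} Put $\ell=d(y,y')$ and suppose $|\phi(y)-\phi(y')|<\delta\ell$. Let $p$ be a midpoint of $y,y'$. Applying \eqref{eq:lin} at $p$ in the two opposite directions gives $\phi(y)+\phi(y')-2\phi(p)=O(\delta\ell)$. Thus $\phi(y)-\phi(q)=O(\delta\ell)$ for every $q\in B(p,\delta\ell)$. By \eqref{eq:lin}, every minimal direction $\xi$ from $q$ to $y$ has $\ip{u_i}\xi=O(\delta)$.

Both $d(q,y)$ and $d(q,y')$ are within $\delta\ell$ of $\ell/2$. By Toponogov's theorem, minimal directions from $q$ to $y$ and $y'$ make an angle at least $\pi-C\sqrt\delta$. Adding $(a_3,b_3)=(y,y')$ therefore gives a $(3,C\sqrt\delta)$-frame on $B(p,\delta\ell)$. Fix $\delta$ so that $C\sqrt\delta\le1/100$.

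\emph{Step 3: Thickness.} By Lemma~\ref{lem:open}, $B(y,\ell)$ contains $c(\delta K_0)^3$ points that are $2\ell/K_0$-separated. By \eqref{eq:contract}, $B(y,s)$ contains as many that are $s/K_0$-separated. For large $K_0$ this number exceeds $2^{13}K_0^2$, so $B(y,s)$ is thick.
\end{proof}

We next use the following facts from~\cite{bgp}; see also~\cite[Chapter 10]{bbi}. Let $X$ be a complete Alexandrov space of curvature $\ge0$ and finite Hausdorff dimension.
\begin{itemize}
\item Its dimension $k$ is an integer. The measure $\mathcal H^k$ is positive and finite on balls and satisfies the Bishop--Gromov inequality.
\item If $k=2$ and $\gamma>0$, then $\mathcal H^2$-almost every $x$ has a \emph{$\gamma$-strainer}. This means four points $a_1,b_1,a_2,b_2$ whose comparison angles at $x$ exceed $\pi-\gamma$ for the pairs $(a_i,b_i)$, and exceed $\pi/2-\gamma$ for the other pairs.
\end{itemize}

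\begin{lemma}\label{lem:sing}
There is an absolute $J$ such that the following holds for large enough $K_0$ and small enough $\theta$. If $r\le1$ and $B(z,r)$ is not thick, there is $1\le j\le J$ with this property: for $s=8^{-j}r$, every $s$-separated subset of
\[
\{y\in B(z,2r):B(y,s)\text{ is not flat}\}
\]
has at most $\frac12(r/s)^2$ points.
\end{lemma}

\begin{proof}
\emph{Step 1: A Limit Space.} Otherwise there are counterexamples $(\M_i,z_i)$ with $J=K_0=1/\theta=i$, of arbitrary dimensions. Rescale them so that $r=1$; still $\sec\ge-i^{-2}$. By \eqref{eq:contract}, for $1\le D,K\le i$, a $2D/K$-separated subset of $B(z_i,D)$ has fewer than $2^{13}K^2$ points. Gromov's compactness theorem gives a pointed limit $(X,z)$ along a subsequence. It is a proper Alexandrov space of curvature $\ge0$ and dimension at most $2$.

If $\dim X\le1$, then $s/2$-separated subsets of $B(z,3)$ have $O_X(1/s)$ points. The conclusion then holds for a fixed large $j$ and all large $i$, a contradiction.

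\emph{Step 2: Dimension Two.} There is $c_X>0$ with $\mathcal H^2(B(x,s/5))\ge c_Xs^2$ for $x\in B(z,3)$ and $s\le1$. The set $E$ of points of $B(z,3)$ with no $\delta/4$-strainer is compact and null. Choose $\tau>0$ so that its $2\tau$-neighbourhood has measure at most $c_X/2$, and let $U$ be its open $\tau$-neighbourhood. For $s<\tau$, an $s/2$-separated subset of $U\cap B(z,3)$ has at most $\frac12s^{-2}$ points.

A strainer at one point is a strainer on a neighbourhood of it, and $B(z,3)\setminus U$ is compact. So we can fix $s=8^{-j}<\tau$ and finitely many strainers as follows. For each $x\in B(z,3)\setminus U$, one of them is a $\delta/4$-strainer throughout $B(x,11s)$ and lies at distance at least $2s/\delta$ from that ball.

Lift these strainers to $\M_i$. Comparison angles converge uniformly, and true angles are at least comparison angles. For large $i$, the relevant true angles therefore exceed $\pi-\delta/2$ and $\pi/2-\delta/2$. This gives $|u_1+v_1|,|u_2+v_2|\le\delta/2$ and $\ip{u_1}{u_2},\ip{v_1}{u_2}\le\delta/2$, hence a $(2,\delta)$-frame. Thus the centres of non-flat balls $B(y,s)$ correspond to points of $U$. The conclusion holds for this $j$, again a contradiction.
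\end{proof}

\subsection*{Proof of Theorem~\ref{thm:tree} (Covering Tree Decomposition)}

\emph{Step 1: Separation.} The descendants of $Q$ have centres within $8r_Q/7$ of $z_Q$. If $Q\ne Q'$ and neither descends from the other, then
\begin{equation}\label{eq:sep}
\mathrm{dist}\big(B(z_Q,r_Q/10),\,B(z_{Q'},r_{Q'}/10)\big)\ge\tfrac18\max\{r_Q,r_{Q'}\}.
\end{equation}
This is clear for equal levels. Otherwise suppose $r_Q>r_{Q'}$, and let $y$ be the centre of the node on the path to $Q'$ one level below $Q$. Its parent is not $Q$, so $d(y,z_Q)\ge r_Q/2$. Hence $d(z_{Q'},z_Q)\ge r_Q/2-r_Q/7>r_Q/3$, which gives \eqref{eq:sep}.

\emph{Step 2: Labels.} Call $Q$ thick or flat if $B(z_Q,r_Q)$ is. Label $Q$ deep if it or an ancestor is thick. Otherwise label it planar if it or an ancestor is flat. Label the remaining nodes singular. Singular nodes are neither thick nor flat, tops are flat, and no top descends from another.

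\emph{Step 3: Proof of (i).} We may assume $K_0\ge8$, so a node that is not thick has boundedly many children. By Lemma~\ref{lem:sing}, each singular $Q$ has some $j\le J$ such that its singular descendants $j$ levels down have total area at most $r_Q^2/2$. Induction on $h$ shows that its singular descendants $h$ levels down have total area at most $C2^{-h/J}r_Q^2$; bounded branching covers the cases $h<J$. Sum over the singular nodes of level $0$. Tops of positive level are children of singular nodes, so they satisfy the same estimate.

\emph{Step 4: Proof of (ii).} Let $l>k$. By Lemma~\ref{lem:thick}, each deep node $Q$ of level $k$ supplies $c(r_k/r_l)^{2+\eta_1}$ points of $B(z_Q,r_k/4)$ that are $2r_l$-separated. The union of these sets is $2r_l$-separated, so it has at most $|Z_l|$ points. This proves (ii), with $\eta=\min\{\eta_1,1/J\}$.

\emph{Step 5: Proof of (iii).} Let $\phi_T$ be the chart of $T$. The claim about its image is Lemma~\ref{lem:open}. Take planar nodes $Q,Q'$ at or below $T$, with distinct centres and $r_Q\le r_{Q'}$. The nets are nested, so $d(z_Q,z_{Q'})\ge r_Q$. Since $Q$ is not thick, Lemma~\ref{lem:flat} gives $|\phi_T(z_Q)-\phi_T(z_{Q'})|\ge\delta\,d(z_Q,z_{Q'})$.

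\emph{Step 6: Proof of (iv).} Levels $k-1$ and $k$ have total area at most $65A_k$. By Lemma~\ref{lem:open}, a top $T$ of level at most $k-2$ supplies $c(r_T/r_k)^2$ points of $B(z_T,r_T/10)$ that are $2r_k$-separated. By \eqref{eq:sep} their union is $2r_k$-separated, so it has at most $|Z_k|$ points. \qed

\subsection*{Proof of Theorem~\ref{thm:main} (Two-Sided Rademacher Bound)}

\emph{Step 1: Planar Estimates.} For points $w_1,\dots,w_m$ in an open planar disc of radius $r$, let $\Gamma=\E\sup_g\sum_i\varepsilon_ig(w_i)$. Here $g$ ranges over the $1$-Lipschitz functions vanishing at the centre. For $0<t\le r$,
\begin{equation}\label{eq:up}
\Gamma\lesssim r\sqrt{m\log(2r/t)}+mt.
\end{equation}
We recall the proof from~\cite{bl}. Take $r=1$ and extend $g$ to a $2\pi$-periodic $C$-Lipschitz function, so that $\sum_{\nu\in\mathbb Z^2}(1+|\nu|^2)|\hat g(\nu)|^2\le C$. Heat smoothing for time $t^2$ changes $g$ by at most $Ct$. By Cauchy--Schwarz, the smoothed functions contribute at most
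\[
C\Big(m\sum_\nu\frac{e^{-2t^2|\nu|^2}}{1+|\nu|^2}\Big)^{1/2}\lesssim\sqrt{m\log(2/t)}.
\]

Conversely, the empirical measure of $m$ uniform points in the unit square has expected $1$-Wasserstein error at least $c\sqrt{\log(2m)/m}$~\cite{akt}. By duality and symmetrization, some choice of the $w_i$ has
\begin{equation}\label{eq:low}
\Gamma\gtrsim r\sqrt{m\log(2m)}.
\end{equation}

\emph{Step 2: Normalization.} Rescale the functions and the metric so that $L=1$ and $\rho=1/\theta$. Then $\sec\ge-\theta^2$ and $B=R\ge1$. Start the nested nets at the level $k_0\le0$ with $r_{k_0}\le R<8r_{k_0}$. Apply Theorem~\ref{thm:tree} to the levels $k\ge0$. Put
\[
a_k=r_k^2\min\{|Z_k|,n\},\qquad S^2=\sum_{k\ge0}a_k,\qquad G=n\Rad_n(\F).
\]
Since $N(r_k)\le|Z_k|\le N(r_k/3)$, $N$ is monotone and $\rho$ is an absolute constant,
\[
S^2\asymp\int_0^\rho rN_n(r)\,dr,\qquad
\sum_{k=k_0}^0\sqrt{a_k}\lesssim S+\int_\rho^R\sqrt{N_n(r)}\,dr .
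\]
It suffices to prove
\begin{equation}\label{eq:goal}
\sqrt n\,S\lesssim G\lesssim\sqrt n\Big(S+\sum_{k=k_0}^0\sqrt{a_k}\Big).
\end{equation}
Let $l$ be the largest $k\ge0$ with $|Z_k|\le n$, or $l=0$ if there is none. In both cases $nr_l^2\lesssim a_{l+1}\le S^2$.

\emph{Step 3: Chaining.} Fix a sample and move each point to a nearest centre of level $l$. This costs at most $nr_l\lesssim\sqrt nS$. Expand each value of $f$ as a telescoping sum along the path from level $k_0$.

If $m_Q$ paths pass through $Q$, the increment entering $Q$ costs at most $8r_Q\sqrt{m_Q}$ in expectation. The same holds for the initial values at level $k_0$, since $|f|\le R$. By Cauchy--Schwarz, a family of occupied nodes of one level with total area $A$ costs at most $8\sqrt{nA}$. The levels $k\le0$ thus cost at most $8\sqrt n\sum_{k\le0}\sqrt{a_k}$. If $l=0$, the upper bound is proved.

Otherwise $A_k=a_k$ for $0\le k\le l$. By (i) and (ii), the increments entering singular nodes, tops and deep nodes cost at most
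\[
C\sqrt n\sum_{k=0}^l\Big(2^{-\eta k/2}\sqrt{A_0}+2^{-\eta(l-k)/2}\sqrt{A_l}\Big)\lesssim\sqrt n\,S .
\]

\emph{Step 4: The Planar Part.} From now on consider only tops $T$ of level $k_T\le l$. Put $\ell_T=l-k_T+1$ and $W=\sum_Tr_T^2\ell_T$. Summing (iv) over $k\le l$ gives $W\lesssim S^2$.

Along a path through $T$, the remaining increments add up to $f(z)-f(z_T)$, where $z$ is the last planar centre on the path. By (iii), these are the values at $\phi_T(z)$ of a $C$-Lipschitz function on the disc of radius $3r_T$ around $\phi_T(z_T)$. Apply \eqref{eq:up} with $t=r_l$. Since $\sum_Tm_T\le n$, the total cost is at most
\[
C\sum_T\big(r_T\sqrt{m_T\ell_T}+m_Tr_l\big)\lesssim\sqrt{nW}+nr_l\lesssim\sqrt n\,S .
\]
This proves the upper bound in \eqref{eq:goal}.

\emph{Step 5: Lower Bound at One Scale.} By Jensen's inequality, adding sample points cannot decrease $\E\sup_f\sum\varepsilon_if(x_i)$. We may therefore use fewer than $n$ points. For $k\ge0$, take $q=\min\{|Z_k|,n\}$ points of $Z_k$, each repeated $\lfloor n/q\rfloor$ times. Every assignment of values $\pm r_k/2$ is realized in $\F$. Khintchine's inequality gives
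\begin{equation}\label{eq:one}
G\gtrsim\sqrt{na_k}.
\end{equation}
If $|Z_0|>n$, then $S^2\asymp a_0$ and we are done.

Otherwise, (iii) shows that the planar nodes of any one level at or below $T$ have total area at most $Cr_T^2$. Together with (i) and (ii), this yields
\[
S^2\lesssim a_0+a_l+a_{l+1}+W .
\]
It remains to show $G\gtrsim\sqrt{nW}$.

\emph{Step 6: Lower Bound from the Charts.} Let $V=\sum_Tr_T^2$. By (iv), $V\lesssim a_l\le nr_l^2$. Fix a large absolute $C_1$. If $W\le C_1V$, use \eqref{eq:one}.

Otherwise keep the tops with $\ell_T\ge W/(2V)$. They carry at least half of $W$ and have $\ell_T\ge C_1/2$. Give each of them $n_T=\lfloor nr_T^2\ell_T/W\rfloor$ points, so that $\sum n_T\le n$. We have
\[
\frac{nr_T^2\ell_T}{W}\ge\frac{nr_T^2}{2V}\gtrsim\Big(\frac{r_T}{r_l}\Big)^2=64^{\ell_T-1}.
\]
For large $C_1$ it follows that $n_T\ge2^{\ell_T}$.

Choose $n_T$ points satisfying \eqref{eq:low} in the disc given by (iii), and lift them to $B(z_T,r_T/10)$. On the lifted points, the functions $g\circ\phi_T$ are $\sqrt2$-Lipschitz and bounded by $r_T/20$. By \eqref{eq:sep}, arbitrary choices of $g$ for the different tops combine into a $\sqrt2$-Lipschitz function. Therefore
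\[
G\gtrsim\sum_Tr_T\sqrt{n_T\ell_T}\gtrsim\sqrt{\frac nW}\sum_Tr_T^2\ell_T\gtrsim\sqrt{nW},
\]
where the sums run over the retained tops. \qed

\subsection*{Proofs of Corollaries~\ref{cor:pen} and~\ref{cor:gap}}

\emph{Step 1: The Penalty.} We have $R/\rho=\max\{1,B\psi\}$. By Cauchy--Schwarz,
\[
\int_\rho^R\sqrt{N_n(r)}\,dr\le\Big(\log\frac R\rho\Big)^{1/2}\Big(\int_\rho^RrN_n(r)\,dr\Big)^{1/2}.
\]
Corollary~\ref{cor:pen} now follows from Theorem~\ref{thm:main}.

\emph{Step 2: The Gap.} Symmetrization and contraction give $\Delta_n\le2\Rad_n(\F)$. For the converse, draw inputs by choosing a uniform index in an extremal sample. Take independent uniform labels $y=\pm1$ and the loss $-yf(x)$. Every risk is then zero. Apply Jensen's inequality first to the labels of repeated occurrences of an index, and then to the indicators that the indices occur. This gives $\Delta_n\ge(1-(1-1/n)^n)\Rad_n(\F)\ge\frac12\Rad_n(\F)$. \qed

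\subsection*{Proof of Theorem~\ref{thm:hyp} (The Penalty Is Sharp)}

Constants in this proof may depend on $d$.

\emph{Step 1: A Tree.} Start from a root. At generation $k=1,\dots,m$, attach to each current endpoint $b_k$ paths of $2^{m-k}$ unit edges. The resulting tree has $n$ leaves, depth less than $2^m$ and degrees at most $9$.

The $P_k$ endpoints of generation $k$ are $2^{m-k}$-separated. The tree is covered by $C\sum_{j\le k}P_j2^{k-j}\lesssim P_k$ balls of radius $2^{m-k}$, because each $b_j\ge3$. In the same way, it has $\asymp n$ vertices.

\emph{Step 2: A Hyperbolic Cover.} In each dimension $d\ge2$, some closed hyperbolic manifold has a fundamental group that maps onto a nonabelian free group~\cite{lubotzky}. After passing to a finite cover, we obtain a fixed $\M_0$ and a surjection $\pi_1(\M_0)\to F_9$.

Colour the edges of the tree properly with $9$ colours. Each colour defines an involution of the vertices, exchanging the ends of its edges. This gives a transitive action of $\pi_1(\M_0)$. Let $\M$ be the corresponding connected cover. Its fibre over a base point is the vertex set, and its injectivity radius is at least that of $\M_0$.

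The fibre is $C$-dense in $\M$. Adjacent vertices are joined by lifts of nine fixed loops, so they are at distance at most $C$. Conversely, a path of length $t$ between distinct vertices projects to a nontrivial loop. By the \v Svarc--Milnor lemma its word length is at most $Ct$, and so is that of its image in $F_9$. Thus the fibre is $C$-bi-Lipschitz to the vertex set of the tree. The covering estimates follow from Step~1, the bound $b_k\le8$, and the bounded local geometry of $\M$.

\emph{Step 3: Complexity.} Take the leaves as the sample. Set $f=0$ at the root. On each attached path, give $f$ slope $\pm1$ according to the sign of the sum of the $\varepsilon_i$ below that path. Then $f/C$ extends to a member of $\F$. By Khintchine's inequality,
\[
n\Rad_n(\F)\gtrsim\sum_{k=1}^m2^{m-k}P_k\sqrt{n/P_k}\asymp\sqrt n\int_1^R\sqrt{N_n(r)}\,dr .
\]
The reverse inequality is Theorem~\ref{thm:main} with $\rho=1$. Indeed $I_n(1)\le1$, while the term $k=m$ above equals $n$. \qed

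\subsection*{Proof of Theorem~\ref{thm:ric} (Ricci Curvature Is Not Enough)}

\emph{Step 1: The Metric.} On $[0,T]\times S^1\times S^p$, with $v\in\mathbb R/2\pi\mathbb Z$, consider
\[
dr^2+h(r)^2dv^2+w(r)^2g_{S^p}.
\]
Put $h_0(r)=n/(r\log^2r)$. For $r\ge2$ we have $-h_0'\asymp h_0/r$ and $0<h_0''\le Ch_0/r^2$. Let $h$ be constant on $[0,3]$ and equal to $h_0$ on $[3,\sqrt n]$. Continue it with slope $-1$ until it vanishes, at some $T\le2\sqrt n$. For large $n$ both corners are concave, and $T>\sqrt n+2$.

Smooth the corners in very small intervals by a regularized minimum of the two adjacent functions. The resulting $h'$ is a convex combination of their derivatives, and $h''$ is at most the same combination of their second derivatives. Thus $h'\le0$, and $h''=0$ outside $H=[2,\sqrt n+1]$. On $H$,
\[
h''\le C_2\min\{h/r^2,\ |h'|/r\}
\]
with an absolute $C_2$.

Choose $w$ smooth, concave and nondecreasing, with $w(r)=r$ near $0$, $w(r)=\sqrt{r/n}$ on $H$, and $w$ constant near $T$. A regularized minimum of these three functions does this, with $w\le1$. The boundary behaviour of $h$ and $w$ gives a smooth metric on $S^{p+2}$.

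\emph{Step 2: Curvature.} The Ricci eigenvalues in the radial, circle and sphere directions are
\[
-\frac{h''}h-p\frac{w''}w,\qquad
-\frac{h''}h-p\frac{h'w'}{hw},\qquad
-\frac{w''}w+(p-1)\frac{1-w'^2}{w^2}-\frac{h'w'}{hw}.
\]
The third is nonnegative everywhere, and so are the first two outside $H$. On $H$ we have $-w''/w=1/(4r^2)$ and $w'/w=1/(2r)$. Any fixed integer $p\ge4C_2$ therefore gives $\mathrm{Ric}\ge0$.

\emph{Step 3: Covering Numbers.} Let $4\le s\le\sqrt n$. Move a point radially outwards to the next level $r=js$, or to $r=T$. The sphere factors have diameter at most $\pi$, so
\[
N(Cs)\lesssim1+\sum_{1\le j\le T/s}\Big(1+\frac{h_0(js)}s\Big)\lesssim\frac{\sqrt n}s+\frac n{s^2\log s}.
\]
At bounded scales use $N_n\le n$. Integration gives $I_n(\sqrt n)^2\lesssim\log\log n$.

\emph{Step 4: Complexity.} Take $n$ equally spaced points on the circle $r=0$. Consider two points of this circle at angular distance $\alpha$. A path joining them either leaves $\{r\le s\}$ or has length at least $h(s)\alpha$. Their distance is thus at least $\min\{s,h(s)\alpha\}$ for every $s$.

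For $2\le k\le\frac14\log_2n$, divide the circle into
\[
q_k=\lfloor h(2^k)/2^k\rfloor\asymp\frac n{4^kk^2}
\]
equal arcs. Let $g_k$ consist of a tent of height $\pm2^k$ on each arc. At angular distance $\alpha$ it varies by at most $2\min\{2^k,h(2^k)\alpha\}$. The first entry of this minimum grows geometrically in $k$, and the second decays geometrically. Hence the sum of these minima is at most a constant times their maximum. It follows that $\sum_kg_k$ is $C$-Lipschitz for every choice of signs. It is also bounded by $2n^{1/4}\le B$.

Choose the sign of each tent to agree with its correlation with $(\varepsilon_i)$. Khintchine's inequality gives
\[
n\Rad_n(\F)\gtrsim\sum_kq_k\,2^k\sqrt{n/q_k}\asymp n\sum_k\frac1k\asymp n\log\log n .
\]
This completes the proof. \qed

\end{document}
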